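# A Square-Root Law for Population Size in Win–Lose Games of Perfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large a population must be to stop self-play from cycling. At each step an oracle returns an arbitrary strategy that beats every member of the population, and training converges when no such strategy exists. Consider any finite two-player game of perfect information without chance or draws, and let $N$ be the number of final decisions in its tree after redundant moves are removed. Up to logarithms and powers of the game length, we prove that 1) evicting the oldest member has critical population size $N$, 2) evicting a random member has critical size $\sqrt N$, and 3) no choice of opponents from an unlimited archive of past strategies does better than $\sqrt N$. These bounds hold for each game individually. The guarantee for random eviction is almost sure termination, with no claim about speed. Finally, when draws are allowed, we show that the worst-case exponent for training with an archive rises from $1/2$ to exactly $2/3$.

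## 1 Introduction

An agent that trains only against its predecessor can go round in circles. Systems such as AlphaStar [9] therefore train against a population. We ask: which property of a game decides how large that population has to be?

Czarnecki et al. [3] proposed that real world games resemble spinning tops, whose width at a given strength governs the population needed there. They proved that fixed-memory fictitious play converges if the strategies split into transitively ordered layers and the population is as large as the layers it must cross. With a related update rule they observed a critical population size in experiments, as did Sanjaya et al. [8] on Chess data. However, a layer can contain exponentially more strategies than the game tree has nodes, and the guarantee has no matching lower bound.

The oracle model goes back to Rosin and Belew [7], who studied learning time through teaching sets and transitive chains. The length of such chains, known as the range of skill [10], was estimated for game trees by Hansen et al. [5]. Our ladder lemma and chain bound are close in spirit to their estimates. Chains measure how long progress can last. Our question is when apparent progress can last forever.

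Our contributions are three-fold:

1. For every finite game of perfect information without chance or draws, we determine the critical size of three training schemes, up to logarithms and powers of the game length (Theorem 3). Random eviction is nearly optimal, and oldest-first eviction is quadratically worse.
2. We show that, under random eviction, the layer size in the guarantee of [3] can be replaced by its logarithm (Proposition 3).
3. We determine the worst-case exponent for training with an archive in games with draws (Theorem 4).

We use the rectangle property of game trees [6], the halving argument for tournaments [4], and, for draws, an Occam bound [2]. The square-root weights in our lower bound resemble those in quantum lower bounds for read-once formulas [1]. Proofs are in the Supplementary Materials.

## 2 Why a square root?

Suppose player 1 names one of $N$ cells and player 2 then chooses the winner. An agent consists of a cell that it names as player 1 and a set of cells that it claims as player 2. To beat $m$ opponents in both roles, a newcomer must claim their cells and name a cell that none of them claims.

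If each agent claims at most $m$ cells, a population blocks at most $m^2$. Training can thus continue forever while $m^2<N$, however the opponents are selected.

Oldest-first eviction is much easier to fool. Arrange the cells in a circle, and let each newcomer name the next cell and claim the previous $m$. The claims overlap, so only about $2m$ cells are blocked.

We show that these two scales govern every tree, however irregular, and however the choices are divided between the players.

## 3 Preliminaries

All game trees are finite, have two players and have no chance moves. Unless stated otherwise, they have perfect information and no draws. We write $D$ for the largest number of moves in a play, and $\lg$ for $\log_2$.

As in [3], we symmetrise the game. A *strategy* is a pair $\pi=(\sigma,\tau)$ of pure strategies for players 1 and 2, and $\Pi$ is the set of all strategies. Two strategies play once in each role, and $\pi$ *beats* $\pi'$ if it wins more games than it loses. Without draws, this means winning both.

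A *population* consists of $m$ strategies, with repeats allowed. At each step an *oracle* returns a strategy that beats every member. It may choose among these using the entire history. Training stops if there is no such strategy. We compare three schemes.

- **Oldest-first eviction.** The answer replaces the oldest member.
- **Random eviction.** The answer replaces a uniformly random member, drawn after the answer is given.
- **League.** The initial strategies and all answers are kept in an archive. Each population is selected from the archive by the best possible rule, which may depend on the game.

**Definition 1.** A scheme *converges* at size $m$ if it stops with probability one for every initial population and every oracle. Its *critical size* is the least such $m\ge1$. The three critical sizes are $m_{\rm old}$, $m_{\rm rand}$ and $m_{\rm league}$.

**Definition 2.** A *$k$-trap* is a nonempty set $T\subseteq\Pi$ such that any $k$ or fewer members of $T$ are all beaten by a single member of $T$.

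**Proposition 1.**

(a) *In any finite game, $m_{\rm league}$ is the least $m$ for which there is no $m$-trap, and $m_{\rm league}\le\min(m_{\rm old},m_{\rm rand})$.*

(b) *With perfect information and no draws, if no strategy beats a population, then one player has a winning strategy assembled entirely from moves of its members.*

To measure a tree, we apply the following operations for as long as possible:

- remove a node that has only one child;
- merge consecutive moves of the same player;
- among sibling leaves with the same winner, keep only one.

These operations change the payoff matrix only by duplicate rows and columns, so they preserve all critical sizes. We call any resulting tree *reduced*.

**Definition 3.** A *deciding position* is an internal node of the reduced tree whose children are all leaves. Their number is $N$.

At a deciding position the mover chooses between one winning and one losing move. Every internal node has at most two leaf children and lies on a path from the root to a deciding position. Hence, if $N\ge1$, the reduced tree has at most $2DN$ leaves.

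## 4 Large trees need large populations

**Theorem 1.** *In every game of perfect information without chance or draws and with $N\ge1$:*

(a) *oldest-first eviction fails to converge at every size $m\le N/48$;*

(b) *there is a $k$-trap for every positive integer $k\le\frac1{20}\sqrt{N/\lg(8N)}$.*

Intuitively, we cut the tree into $M\approx N/\lg N$ blocks, each hosting a contest in which the higher level wins. Levels have exponentially growing prices, and every strategy has the same budget. Weights on the blocks ensure that outbidding one opponent costs, on average, only an $O(1/\sqrt M)$ fraction of that budget. This estimate loses nothing with the depth of the tree.

**Proposition 2.** *In $19\times19$ Go with resignation, oldest-first eviction can cycle at every size up to $10^{656}$, and every league can cycle at every size up to $10^{326}$.*

## 5 Random eviction is nearly optimal

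We begin with a bound that needs no tree. Following [3], call a game *layered* if its strategies are partitioned into ordered layers so that each strategy beats all those in lower layers.

**Proposition 3.** *In every finite symmetric zero-sum game, random eviction converges if $m>\lg|\Pi|$. In a layered game whose largest layer has $s$ strategies, $m>1+\lg s$ suffices, and the final population meets the top layer.*

This bound alone does not give a square root. In the game of Section 2, $\lg|\Pi|\ge N$. The next theorem uses a second effect. If many behaviours remain possible, some strategy wins at many leaves, and keeping that strategy in the population closes all those leaves to its successors.

**Theorem 2.** *Consider a game tree with $L$ leaves and without chance or draws. Imperfect information is allowed.*

(a) *Oldest-first eviction converges if $m\ge L+1$.*

(b) *Random eviction converges if $m\ge\sqrt{2L\lg(L+1)}$.*

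Applying Theorem 2 to the reduced tree, and combining it with Theorem 1 and Proposition 1, gives our main result.

**Theorem 3 (Square-root law).** *Every finite game of perfect information without chance or draws and with $N\ge1$ satisfies*

$$\frac N{48}<m_{\rm old}\le 2DN+1$$

*and*

$$\frac1{20}\sqrt{\frac N{\lg(8N)}}\le m_{\rm league}\le m_{\rm rand}\le\Big\lceil2\sqrt{DN\lg(2DN+1)}\Big\rceil .$$

For families of games with $D=N^{o(1)}$, such as those whose reduced trees grow exponentially with the length of play, this reads

$$m_{\rm old}=N^{1+o(1)},\qquad m_{\rm rand}=N^{1/2+o(1)},\qquad m_{\rm league}=N^{1/2+o(1)}.$$

The law also gives a profile along the transitive axis used in [3], namely search depth. For $0\le d\le D$, obtain $G_d$ from a game $G$ as follows. Wherever the mover can force a win in $G$ within $d$ moves, keep only the moves that force it fastest. Define $G_{-d}$ in the same way for agents that try to lose.

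**Corollary 1.** *For each scheme, the critical size of $G_d$ is nondecreasing on $-D\le d\le0$, nonincreasing on $0\le d\le D$, and equal to $1$ at both ends. Whenever $N(G_d)\ge1$, it obeys Theorem 3 with $N=N(G_d)$.*

The spinning top shape here follows simply from nesting. The new information is its radius: under random eviction it is about $\sqrt{N(G_d)}$, which can be found by counting nodes.

## 6 Draws change the exponent

With draws, a strategy beats another if it wins at least one game and loses neither. Awarding all draws to one player gives a game without draws. Beating an opponent in that game implies beating it in the original, so the lower bounds of Theorem 1 carry over. The square-root upper bound does not.

**Theorem 4.** *Every win–draw–loss game tree with $L\ge2$ leaves and no chance moves satisfies*

$$m_{\rm league}=O\big((L\log L)^{2/3}\big),$$

*even with imperfect information. For infinitely many $L$, a two-move game of perfect information has $m_{\rm league}>(L/6)^{2/3}$.*

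Intuitively, a draw lets a newcomer neutralise an opponent without closing a leaf to later strategies. Most opponents can be handled in this cheaper way.

## 7 Conclusions

For win–lose games of perfect information without chance, a single count on the game tree determines the critical population size up to logarithms and powers of the game length. The eviction rule changes the exponent by a factor of two, while an unlimited archive adds almost nothing to random eviction.

These results concern eventual convergence against worst-case oracles. They give no useful running time at square-root size. They also do not address the sizes of Nash clusters, or the rule of beating a population on average that is used in the experiments of [3]. Two questions remain open: the population size needed for convergence in polynomial time, and the exponent of random eviction when draws are allowed.

# Supplementary Materials

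A player's strategy is *compatible* with a node if it prescribes all of that player's moves on the path to the node. Two opposing strategies reach a leaf exactly when both are compatible with it. This is the rectangle property, and it also holds with imperfect information.

Forbidding moves restricts the strategy set. A trap or an infinite run in a restricted game therefore gives one in the full game.

## A Proof of Proposition 1

(a) If there is an $m$-trap, start inside it and let the oracle always answer inside it. Then none of the schemes stops at any size up to $m$. If there is no $m$-trap, the archive always contains $m$ or fewer strategies that no single archived strategy beats. The league selects these. Every answer is then new, so training stops. The inequality follows.

(b) Let the members be $(\sigma_i,\tau_i)$. Either no $\tau$ wins against all the $\sigma_i$, or no $\sigma$ wins against all the $\tau_i$. Assume the former, the other case being symmetric.

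At each node, allow player 1 only the moves made by some $\sigma_i$ compatible with that node. A winning strategy for player 2 in this restricted game would win against all the $\sigma_i$. By backward induction, player 1 therefore has a winning strategy there. It also wins the full game, since player 2 was not restricted. ∎

## B Ladders

We work in the reduced tree, where players alternate and each internal node has at least two children. Let $n(v)$ count the deciding positions in the subtree of $v$.

A *ladder* is a sequence of pure strategies, belonging alternately to the two players, in which the later of any two opposing strategies wins. Its length is its number of entries. A deciding position of player 2 has a ladder $\tau_0,\sigma,\tau_1$, where $\tau_0$ chooses to lose and $\tau_1$ chooses to win.

**Gluing.** Suppose player 1 chooses between two disjoint parts of the tree, with ladders $U$ and $V$. Suppose also that $U$ ends, and $V$ begins, with a strategy of player 2.

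Extend each player 2 strategy in $U$ to the second part by the first entry of $V$. Extend each player 2 strategy in $V$ to the first part by the last entry of $U$. The two end entries now coincide, and we identify them. Each player 1 strategy chooses its own part.

A player 1 strategy in $U$ loses to the last entry of $U$, and hence to every player 2 strategy in $V$. A player 1 strategy in $V$ wins against the first entry of $V$, and hence against every player 2 strategy in $U$. We obtain a ladder of length $|U|+|V|-1$.

For arbitrary ladders, we first trim at most one entry from each, and obtain length at least $|U|+|V|-3$.

**Lemma 1.** *Let $v_1,\dots,v_r$ be internal nodes with disjoint subtrees, none a deciding position of player 1. The game in which player 1 picks some $v_i$ and play continues there has a ladder*

$$\tau_0,\sigma_1,\tau_1,\dots,\sigma_h,\tau_h\qquad\text{with}\qquad h\ge\tfrac14\sum_i n(v_i).$$

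*The same holds with the players exchanged.*

*Proof.* We first show by induction that each internal, non-deciding node $v$ has a ladder of length at least $3+n(v)/2$. By symmetry, let player 1 own $v$.

Suppose some internal child of $v$ is non-deciding. Glue the ladders of all such children. Under gluing, the quantities "length minus 3" at least add. Then glue on each deciding child. Its ladder needs no trimming, so it adds at least 1 to the length. This gives the claim.

Otherwise, all $j\ge1$ internal children are deciding. Gluing gives length $2j+1$, which suffices for $j\ge2$. If $j=1$, then $v$ also has a leaf child. Append the move to that leaf if it wins for player 1, and prepend it otherwise. The length becomes 4, which suffices.

Now trim the ladder of each non-deciding $v_i$ to begin and end with player 2. At least $n(v_i)/4$ strategies of player 1 remain. The ladder of a deciding $v_i$ already has this form, with one such strategy. Gluing all these ladders requires no further trimming. ∎

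## C Lower bounds

### Proof of Theorem 1(a)

We may assume $N\ge48$. Let $v$ be a deepest node with $n(v)\ge2N/3$, and let $c$ be a child of $v$ maximising $n(c)$. We find two groups of subtrees, each containing at least $N/6$ deciding positions, among which one player chooses alone.

- If $n(c)<N/3$, collect internal children of $v$ until their total first reaches $N/6$. This total is below $N/2$, so the other internal children hold more than $N/6$. Both players follow the path to $v$, and its owner chooses.
- If $n(c)\ge N/3$, note that more than $N/3$ deciding positions lie in subtrees branching off the path from the root to $c$. Those branching off one player's nodes hold more than $N/6$, and they form the first group. The second group is $\{c\}$, and $c$ is not deciding. The other player is required to follow the path.

Call the choosing player player 1. By Lemma 1 and truncation, each group has a ladder containing $h=\lceil N/24\rceil$ strategies of player 1. In each group independently, player 2 can win against exactly any chosen prefix of these $h$ strategies.

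List the first group's $h$ strategies, then the second group's, and repeat periodically. This gives $\sigma_1,\sigma_2,\dots$. Let $m\le N/48$, so that $2m\le h$. If $\sigma_t$ has position $j$ in its group, define $\tau_t$ as follows:

- in that group, it wins against exactly the first $j$ strategies;
- in the other group, it wins against all $h$ strategies if $j\le m$, and against none otherwise.

If $j\le m$, the next $m$ strategies lie in the same group as $\sigma_t$. If $j>m$, the previous $m$ do. In both cases, $\tau_t$ wins against the $m$ strategies preceding $\sigma_t$ and loses to the $m$ following it. Hence each $(\sigma_t,\tau_t)$ beats its $m$ predecessors, which gives an infinite run. ∎

### Proof of Theorem 1(b)

Put $H=\lfloor\lg(4N)\rfloor$ and $K=2(H+1)\le2\lg(8N)$. If $N<K$, there is nothing to prove.

**Step 1: blocks.** Call $v$ *heavy* if $n(v)\ge K$. A *twig* is the subtree of a non-heavy internal child of a heavy node. The twigs partition the deciding positions. By symmetry, assume that twigs attached to nodes of player 1 contain at least $N/2$ of them.

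Delete the leaf children of heavy nodes. Also delete the twigs at every heavy node of player 2 that has a heavy child. A node of player 2 with exactly one heavy child is now a forced move. Remove it, merging the adjacent nodes of player 1. Call the resulting tree of heavy nodes the *skeleton*, and let it have $M_0$ terminal nodes.

Fewer than $2M_0$ skeleton nodes have zero or at least two skeleton children. Every other skeleton node belongs to player 1, and its only skeleton child is of the former kind. So the skeleton has fewer than $4M_0$ nodes.

At each skeleton node, greedily pack the twigs into *blocks* containing between $K$ and $2K$ deciding positions. Discard the remainder, which contains fewer than $K$. Let $M\le N$ be the number of blocks.

Each terminal skeleton node includes an original heavy node with no heavy child, so it yields a block. Thus $M\ge M_0$ and

$$N/2\le2KM+4KM_0\le6KM,\qquad\text{so}\qquad M\ge\frac N{24\lg(8N)}.\tag{1}$$

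Regard the owner of a block as first choosing the block and then a twig in it. By Lemma 1, each block has a ladder of length at least $K/2+1=H+2$. Its consecutive pairs of entries give each player a strategy at each *level* $0,\dots,H$. When different levels meet in the block, the higher one wins.

**Step 2: prices.** A *route* for a player chooses a skeleton child or a block at each of that player's skeleton nodes. In a *random route* these choices are independent, with probabilities proportional to the numbers of blocks they lead to.

Let $p_z$ and $q_z$ be the probabilities that the random routes of players 1 and 2 are compatible with block $z$. The product along the path telescopes, so

$$p_zq_z=1/M,\qquad p_z,q_z\ge1/M.\tag{2}$$

Consider strategies consisting of a route and a level $\ell(z)$ for each block $z$ compatible with it. Writing $Z(\cdot)$ for the set of compatible blocks, define

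$$\operatorname{cost}(\sigma)=\sum_{z\in Z(\sigma)}\sqrt{q_z}\,2^{\ell_\sigma(z)},\qquad \operatorname{cost}(\tau)=\sum_{z\in Z(\tau)}\sqrt{p_z}\,2^{\ell_\tau(z)}.$$

Let $X$ and $Y$ be the two players' sets of strategies of cost at most $2\sqrt M$.

**Step 3: outbidding.** Take $\sigma_1,\dots,\sigma_k\in X$ with $0\le k\le\sqrt M/4$. For each block $z$, let $\ell(z)$ be one more than the highest level used there by a compatible $\sigma_i$, or $0$ if there is none.

By the budget and (2), $2^{\ell_{\sigma_i}(z)}\le2M$. Hence $\ell(z)\le H$, so this level is available. Also,

$$2^{\ell(z)}\le1+2\sum_{i:\,z\in Z(\sigma_i)}2^{\ell_{\sigma_i}(z)}.$$

Let $\tau$ follow a random route and use the levels $\ell(z)$. It wins against every $\sigma_i$, whichever block they reach. By (2),

$$\begin{aligned}
\mathbb E\operatorname{cost}(\tau)&=\sum_zq_z\sqrt{p_z}\,2^{\ell(z)}=\frac1{\sqrt M}\sum_z\sqrt{q_z}\,2^{\ell(z)}\\
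&\le\frac1{\sqrt M}\Big(M+2\sum_{i=1}^k\operatorname{cost}(\sigma_i)\Big)\le\sqrt M+4k\le2\sqrt M.
\end{aligned}$$

Some route therefore gives $\tau\in Y$. The same argument applies with the players exchanged, and the case $k=0$ shows that $X$ and $Y$ are nonempty.

Thus $X\times Y$ is a $k$-trap for every $k\le\sqrt M/4$. The theorem follows from (1), since $4\sqrt{24}<20$. ∎

### Proof of Proposition 2

We use the board split of [3]. Give each player a connected half of 180 points, leaving the centre empty. Restrict the players to alternately placing 179 stones each in their own halves. Every group keeps a liberty, since its half is connected, has an empty point and contains no enemy stone. Black then resigns or passes, and after a pass White must resign.

This restricted game has $N=(180!)^2$, with $2\cdot10^{329}<180!<3\cdot10^{329}$. Theorem 1 gives both numbers. ∎

## D Upper bounds

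**Lemma 2.** *Suppose random eviction fails to converge at size $m$ in a finite game. Then there is a family of sequences $(\pi_1,\dots,\pi_j)$ with $0\le j\le m$, called admissible and including the empty sequence, with nonempty sets $T(\pi_1,\dots,\pi_j)\subseteq\Pi$ such that the following holds. If $j<m$ and $\pi\in T(\pi_1,\dots,\pi_j)$, then:*

1. *the sequence $(\pi_1,\dots,\pi_j,\pi)$ is admissible;*
2. *$T(\pi_1,\dots,\pi_j,\pi)\subseteq T(\pi_1,\dots,\pi_j)$;*
3. *every member of $T(\pi_1,\dots,\pi_j,\pi)$ beats $\pi$.*

*Proof.* View a population as $m$ numbered slots. There are finitely many pairs (population, answer). Almost surely, each pair that occurs infinitely often is followed infinitely often by each of the $m$ evictions. Since infinite runs have positive probability, we can fix one with this property.

Let $\mathcal W$ be the set of populations that it visits infinitely often. For $P\in\mathcal W$, let $r(P)$ be an answer given to $P$ infinitely often. Writing $r(P)$ into any slot of $P$ gives a member of $\mathcal W$.

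Call $(\pi_1,\dots,\pi_j)$ admissible if it fills the first $j$ slots of some $P\in\mathcal W$. Let $T(\pi_1,\dots,\pi_j)$ be the set of answers $r(P)$ to these populations. Property 1 follows by writing $\pi=r(P)$ into slot $j+1$. Properties 2 and 3 follow from the definition. ∎

### Proof of Proposition 3

Every nonempty finite set of strategies has a member beaten by at most half of the set, because each pair contributes at most one defeat.

Suppose convergence fails. Choose such a member at each of the $m$ extensions in Lemma 2. The set shrinks by at least half each time and remains nonempty. Hence $|\Pi|\ge2^m$.

In a layered game, first choose $\pi_1$ from $T(\emptyset)$ in the highest layer that this set meets. Then $T(\pi_1)$ lies within that layer, and $m-1$ halvings give $s\ge2^{m-1}$. Finally, a population that misses the top layer is beaten by any member of that layer, so training cannot stop there. ∎

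### Proof of Theorem 2(a)

Suppose there are $m+1$ answers $\pi_0,\dots,\pi_m$, with $\pi_i=(\sigma_i,\tau_i)$. Each beats all the earlier ones. Consider the $2m$ games between consecutive answers.

Suppose $(\sigma_i,\tau_{i-1})$ and $(\sigma_j,\tau_{j-1})$ reach the same leaf, with $j\ge i+2$. This leaf is a win for player 1. By the rectangle property, $\sigma_i$ then wins against $\tau_{j-1}$, although $\pi_{j-1}$ beats $\pi_i$. This is a contradiction.

So each leaf won by player 1 occurs in at most two of the games. The same holds for player 2. Therefore $2m\le2L$. ∎

### Proof of Theorem 2(b)

For $T\subseteq\Pi$, call a leaf *live* if it is reached in a game between two members of $T$, possibly equal. The *signature* of $(\sigma,\tau)\in T$ consists of:

- the live leaves won by player 1 and compatible with $\sigma$;
- the live leaves won by player 2 and compatible with $\tau$.

By the rectangle property, we have two facts.

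**(S1)** The signature of $\pi$ determines which games it wins against each member of $T$.

**(S2)** If every member of $T'\subseteq T$ beats $\pi\in T$, then no leaf in the signature of $\pi$ is live for $T'$. Otherwise a member of $T'$ would lose a game to $\pi$ at that leaf.

Suppose convergence fails at size $m$. Take any admissible sequence of length $j<m$, and take signatures relative to its set $T$.

There are no draws, so by (S1) two strategies with the same signature have identical results against every member of $T$. Beating therefore defines an asymmetric relation on the signatures. Apply the halving argument to these fixed signatures during the remaining $m-j$ extensions in Lemma 2. It shows that $T$ has at least $2^{m-j}$ distinct signatures.

There are at most $(L+1)^w$ sets of at most $w$ leaves. So some $\pi\in T$ has a signature of size at least

$$\frac{m-j}{\lg(L+1)}.$$

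This holds for every admissible sequence of length below $m$. Starting from the empty sequence, now extend each time by a member with the largest signature. By (S2), the extension from length $j$ removes at least the displayed number of live leaves. The sets are nested, so no leaf becomes live again. Consequently

$$L\ge\sum_{j=0}^{m-1}\frac{m-j}{\lg(L+1)}=\frac{m(m+1)}{2\lg(L+1)},$$

and $m<\sqrt{2L\lg(L+1)}$. ∎

### Proof of Corollary 1

Increasing $|d|$ on either side of zero only forbids further moves, so it cannot increase a critical size. In $G_D$, the player who can force a win always wins. In $G_{-D}$, the player who can force their own loss always loses. In either game all plays have the same winner, so no strategy beats another and the critical size is 1. Theorem 3 applies to each $G_d$ with $N(G_d)\ge1$. ∎

## E Proof of Theorem 4

### Lower bound

Fix an integer $w\ge1$ and put $k=w^2$. Player 1 names one of $2w^3$ cells, and player 2 chooses the outcome. Thus $L=6w^3$. Let $T$ contain all strategies that, as player 2, win on at most $w$ cells and draw on at most $k$ cells.

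Take any $k$ or fewer members of $T$. They win on at most $kw=w^3$ cells in total. At most $k^2/(w+1)<w^3$ cells are drawn by more than $w$ of them. So there is a cell on which none of them wins and at most $w$ draw.

Let the newcomer name that cell. As player 2, it wins on the cells named by those at most $w$ drawing opponents. It draws on the remaining cells named by the opponents and loses elsewhere.

The newcomer belongs to $T$. Against each opponent it wins at least one game and loses neither. Hence $T$ is a $k$-trap, with $k=(L/6)^{2/3}$.

### Upper bound

Put $\lambda=\ln(2L+1)$ and fix an integer $w\ge1$. Define live leaves and signatures as in Section D. Facts (S1) and (S2) remain true with draws.

**Step 1: make signatures small.** Start with a $k_0$-trap. While some member has a signature larger than $w$, pass to the members that beat it. This turns a $k$-trap into a $(k-1)$-trap. By (S2), it also removes more than $w$ live leaves, so it happens at most $L/w$ times.

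Thus either $k_0\le L/w+1$, or we obtain a $k$-trap $T$ with $k\ge k_0-L/w>1$ in which all signatures have size at most $w$. Assume the latter.

**Step 2: a stationary distribution.** Choose $r:T^k\to T$ so that its value beats all its arguments. The map sending a distribution $\mu$ on $T$ to the law of $r$ under $\mu^{\otimes k}$ is continuous. By Brouwer's theorem it has a fixed point $\mu$.

Draw $\pi_1,\dots,\pi_k$ independently from $\mu$, and put $\pi=r(\pi_1,\dots,\pi_k)$. Then $\pi$ also has law $\mu$.

**Step 3: draws are rare.** Let $\delta$ be the probability that a single game between two independent samples from $\mu$ is drawn. Let $W(\pi)\subseteq T$ be the set of opponents against which $\pi$ wins at least one game.

Against an independent sample, $\pi$ wins $1-\delta$ of the two games in expectation. Hence $\mathbb E\,\mu(W(\pi))\le1-\delta$.

By (S1), there are at most $e^{w\lambda}$ possible sets $W(\pi)$. The set that occurs contains all $k$ samples. A union bound gives, for $0\le x\le1$,

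$$\Pr[\mu(W(\pi))\le1-x]\le\min(1,e^{w\lambda-kx}).$$

Integrating over $x$ yields

$$\delta\le\varepsilon:=\frac{w\lambda+1}k.$$

**Step 4: short descriptions.** A drawn leaf $z$ has two *sides* $A_z,B_z\subseteq T$, consisting of the members compatible with it as player 1 and as player 2. We have $\sum_z\mu(A_z)\mu(B_z)=\delta$.

Call a side *rare* if its measure is below $40\varepsilon$. Let $E$ be the union of all sides whose opposite side is not rare. Then

$$\mu(E)\le\frac{2\delta}{40\varepsilon}\le\frac1{20}.$$

The *description* of $\pi$ consists of its signature and the list of rare sides containing it, each labelled by its leaf and player. This is a subset of a universe of at most $2L$ items. Its expected size is at most $w+80\varepsilon L$.

If $\pi$ draws a game with an opponent outside $E$, then its own side of that leaf is rare. The description therefore determines both results against every opponent in $T\setminus E$. In particular, it determines

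$$S(\pi)=E\cup\{\pi'\in T:\pi\text{ beats }\pi'\}.$$

By symmetry, one independent sample beats another with probability at most $1/2$. So $\mathbb E\,\mu(S(\pi))\le11/20$.

Put $s=5(w+80\varepsilon L)$. By Markov's inequality, with probability at least $1-\frac{11}{15}-\frac15=\frac1{15}$, we have both $\mu(S(\pi))\le3/4$ and a description of size at most $s$. But $S(\pi)$ always contains all $k$ samples. A union bound over descriptions gives

$$\frac1{15}\le e^{s\lambda}(3/4)^k.$$

Therefore $k=O(w\lambda+wL\lambda^2/k)$. In either case of Step 1, it follows that

$$k_0=O\big(L/w+w\lambda+\lambda\sqrt{wL}\big).$$

Taking $w=\lceil(L/\lambda^2)^{1/3}\rceil$ gives $k_0=O((L\lambda)^{2/3})$. Proposition 1(a) completes the proof. ∎
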